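\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wl}{\prec_{w\log}}
\newcommand{\st}{\mathrm{s.t.}}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\rank}{rank}

\title{The limits of low-dimensional reformulations\\ for weighted spectral approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under compatibility and simultaneous diagonalization, weighted regularized spectral approximation reduces exactly to a vector problem if the regularizer and the constraint are monotone under weak majorization. We show that monotonicity under weak \emph{log}-majorization, which admits the rank and the Schatten quasi-norms, preserves the reduction up to an absolute constant factor in the residual, in every unitarily invariant norm. For any other lower semicontinuous, non-decreasing spectral constraint, no finite factor is possible if the singular values of the two weights may be paired in any order. The reduction is exact for the whole larger class only when the norm is a multiple of the spectral norm. For the nuclear norm and equal diagonal weights of order $p$, the best factor is exactly $2p/(p+1)$.
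\end{abstract}

\section{Introduction}

Many matrix approximation problems become vector problems once singular vectors are used as coordinates. The model case is the Eckart--Young--Mirsky theorem \cite{EY,Mirsky}; recent extensions to other losses and constraints appear in \cite{DLZ,NP,Wang}. Weight matrices make such a reduction harder to obtain. We consider the weighted problem
\begin{equation}\label{prob}
\min_{X\in\R^{m\times n}}\ \ell(\|A-BXC\|_{\rm UI})+\mu F(X)\quad\st\quad G(X)\le c,
\end{equation}
where $\|\cdot\|_{\rm UI}$ is a unitarily invariant norm, $\ell$ is non-decreasing, $\mu\ge0$, and $F,G$ are spectral functions.

For the Frobenius norm and a rank constraint alone, \eqref{prob} has a closed-form solution \cite{Sondermann,FT,LL}, which need not be optimal in other norms \cite{YS,WLL}. Yu and Schuurmans \cite{YS} treated all unitarily invariant norms in two separate cases: a rank constraint under a compatibility condition, and a norm regularizer under an additional simultaneous diagonalization (SD) condition. Deng, Li and Zhang \cite[Theorem~3.8]{DLZ} extended the second result to all $F$ and $G$ that are monotone under weak majorization. This hypothesis excludes the rank, the Schatten quasi-norms and the log-determinant, and they left rank regularization for future work.

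This paper determines how far that hypothesis can be weakened when compatibility and SD are kept. We ask for the least factor $\kappa$ such that every $X$ can be replaced by a matrix with a diagonal core, without increasing $F$ or $G$, while the norm of the residual grows by a factor of at most $\kappa$. An exact reformulation corresponds to $\kappa=1$. We prove the following.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $F$ and $G$ are monotone under weak log-majorization, then $\kappa\le150$ for all dimensions, weights and unitarily invariant norms (Theorem~\ref{thm:upper}). This class contains the class of \cite{DLZ} and the three excluded examples.
\item For every lower semicontinuous, non-decreasing $G$ outside this class and every unitarily invariant norm, no finite $\kappa$ works for all data (Theorem~\ref{thm:barrier}). Here the singular values of $B$ and $C$ may be paired in any order. For the SCAD, MCP and capped $\ell_1$ penalties, the factor is unbounded already with $C=I$.
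\item For the spectral norm, $\kappa=1$ on the whole class in (i). In every unitarily invariant norm that is not a multiple of it, exactness fails for a rank constraint combined with a spectral norm bound (Theorem~\ref{thm:only}).
\item For the nuclear norm and equal diagonal weights of order $p$, the best factor for the class in (i) is exactly $2p/(p+1)$ (Theorems~\ref{thm:upper} and~\ref{thm:sharp}).
\end{enumerate}

The proofs of the regularized results in \cite{YS,DLZ} discard the off-diagonal entries of the core. That step can raise the rank, so (i) needs a different construction. We estimate products of singular values through a perturbation determinant, which is unaffected by diagonal scaling. Regularized determinants and Jensen's formula are classical tools for locating eigenvalues \cite{GK}. We combine them with a three-circles estimate in several variables and a rounding step in the spirit of Shmoys and Tardos \cite{ST}. The general lower bound in (ii) rests on Horn's converse to Weyl's inequalities \cite{Horn}.

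\section{Preliminaries and Definitions}

We write $\sigma(X)$ for the singular values of $X$ and $\lambda(X)$ for its eigenvalues, in non-increasing order when they are real. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For an index set $S$, $X_S$ is the principal submatrix on $S$, $\one_S$ is the indicator vector, and $x(S)=\sum_{j\in S}x_j$. We put $t_+=\max\{t,0\}$ and $\log_+t=(\log t)_+$. Vectors of different lengths are compared after padding with zeros.

A spectral function has the form $F(X)=f(\sigma(X))$, where $f$ takes values in $(-\infty,\infty]$ and is invariant under permutations and sign changes. We call $F$ non-decreasing if $f$ is componentwise non-decreasing on nonnegative vectors.

\begin{definition}[Weak Majorization and Weak Log-Majorization]
Let $x,y\in\R^q_+$, and let $x_{[i]}$ be the $i$th largest entry of $x$. We write $x\prec_w y$ if $\sum_{i\le k}x_{[i]}\le\sum_{i\le k}y_{[i]}$ for all $k$, and $x\wl y$ if $\prod_{i\le k}x_{[i]}\le\prod_{i\le k}y_{[i]}$ for all $k$.
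\end{definition}

With $\Lambda_t(x)=\sum_j\log_+(x_j/t)$, the standard characterizations \cite{MOA} read
\begin{align}
x\prec_w y&\iff \textstyle\sum_j(x_j-\tau)_+\le\sum_j(y_j-\tau)_+\quad\text{for all }\tau\ge0,\label{eq:w}\\
x\wl y&\iff \Lambda_t(x)\le\Lambda_t(y)\quad\text{for all }t>0.\label{eq:wl}
\end{align}
In particular, both relations are preserved when vectors are concatenated.

\begin{definition}[Log-Monotone Function]
A spectral function $F=f\circ\sigma$ is monotone under weak log-majorization, or \emph{log-monotone}, if $x\wl y$ implies $f(x)\le f(y)$.
\end{definition}

Since $x\wl y$ implies $x\prec_w y$, the regularizers and constraints of \cite[Theorem~3.8]{DLZ} are log-monotone. So are the rank and $\sum_i\psi(\sigma_i(X))$, whenever $\psi$ is continuous and non-decreasing and $\psi(e^u)$ is convex in $u$. The class is closed under sums, maxima and non-decreasing transformations. Table~\ref{tab} gives examples.

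\begin{table}[h]
\centering
\caption{Monotonicity of common regularizers in dimension at least two.}\label{tab}
\begin{tabular}{lcc}
\toprule
$F(X)$ & under $\prec_w$ & under $\wl$\\
\midrule
unitarily invariant norms & yes & yes\\
$\rank(X)$ & no & yes\\
Schatten quasi-norms with exponent in $(0,1)$ & no & yes\\
$\sum_i\log(1+\sigma_i(X)/\theta)$, $\theta>0$ & no & yes\\
SCAD, MCP, capped $\ell_1$ & no & no\\
\bottomrule
\end{tabular}
\end{table}

We use the following classical facts; see \cite[Chapters~3 and~5]{HJ}.

\begin{theorem}\label{thm:facts}
Let $X,Y$ be matrices of the same size, square where eigenvalues occur.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item (Fan) If $\sigma(X)\prec_w\sigma(Y)$, then $\|X\|_{\rm UI}\le\|Y\|_{\rm UI}$ in every unitarily invariant norm.
\item Passing to a submatrix does not increase any singular value. The product $\sigma_1(X)\cdots\sigma_k(X)$ is the spectral norm of the matrix of $k\times k$ minors of $X$.
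\item (Weyl, Horn) $|\lambda(X)|\wl\sigma(X)$. Conversely, if $x\wl y$ in $\R^q_+$ and $\prod_jx_j=\prod_jy_j$, there is a real upper triangular matrix with diagonal $x$, in some order, and singular values $y$.
\item (Fan--Hoffman) For real $X$, $\lambda_j((X+X^T)/2)\le\sigma_j(X)$ for all $j$.
\item If $Y_{ji}=\langle f_j,g_i\rangle$ for vectors of norm at most one in a Hilbert space, the entrywise product satisfies $\|X\circ Y\|_2\le\|X\|_2$.
\end{enumerate}
\end{theorem}

\section{Main Results}

\subsection{Diagonal Approximation for Diagonal Data}

In this subsection $A=\Diag(a)$, $B=\Diag(\beta)$ and $C=\Diag(\gamma)$ are $p\times p$ matrices with positive diagonals, and $X\in\R^{p\times p}$ is arbitrary. Set
\[
E=A-BXC,\qquad s=\sigma(E),\qquad w_j=\frac{a_j}{\beta_j\gamma_j}.
\]
We call $d\in\R^p$ \emph{admissible} if $0\le d\le w$ and $d\wl\sigma(X)$. Its residual is the nonnegative vector $\delta(d)$ with entries $a_j-\beta_j\gamma_jd_j$. Our aim is to find admissible vectors with small residuals.

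Take an SVD $E=O\Diag(s)Q^T$. The matrix $P_{ji}=(O_{ji}^2+Q_{ji}^2)/2$ is doubly stochastic. Define
\begin{equation}\label{eq:pi}
K=A^{-1/2}EA^{-1/2},\qquad
\pi_j=\frac1{a_j}\sum_iP_{ji}s_i,\qquad
\rho_j=\frac1{a_j}\sum_{i:\,20s_i>a_j}P_{ji}s_i\le\pi_j .
\end{equation}
The numbers $\pi_j$ will determine how much each $w_j$ is shrunk. The numbers $\rho_j$ will determine how many coordinates are set to zero.

We need three lemmas. The first splits a perturbation determinant into a zero-free factor and a factor controlled by $\rho$ alone.

\begin{lemma}\label{lem:factor}
On $\{\zeta\in\C^p:\max_j|\zeta_j|<4\}$ there are holomorphic functions $\Theta$ and $\Gamma$ such that $\det(I-\Diag(\zeta)K)=\Theta(\zeta)\Gamma(\zeta)$ and
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\Theta$ has no zeros, and $\log|\Theta(\one_S)|\ge-\frac{40}{19}\pi(S)$ for every $S$;
\item $\Gamma(0)=1$, and $\log|\Gamma(\zeta)|\le\frac{25}2\rho(J)$, where $J=\{j:\zeta_j\ne0\}$.
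\end{enumerate}
\end{lemma}

\begin{proof}
Write $K=UV^T$ with $U_{ji}=O_{ji}\sqrt{s_i/a_j}$ and $V_{ji}=Q_{ji}\sqrt{s_i/a_j}$. Obtain $U_0,V_0$ by multiplying the $(j,i)$ entries of $U,V$ by $\min\{1,a_j/(20s_i)\}$; columns with $s_i=0$ remain zero. Put $U_1=U-U_0$ and $V_1=V-V_0$. For $s_i>0$,
\[
(U_0)_{ji}=\frac{O_{ji}}{\sqrt{20}}\cdot\frac{\min\{a_j,20s_i\}}{\sqrt{a_j\cdot20s_i}}.
\]
The last fraction is the $L^2$ inner product of the normalized indicators of $[0,a_j]$ and $[0,20s_i]$. Theorem~\ref{thm:facts}(v) gives $\|U_0\|_2\le20^{-1/2}$, and the same bound holds for $V_0$.

Let $u_j,u_j^0,u_j^1$ be the Euclidean lengths of the $j$th rows of $U,U_0,U_1$, and define $v_j,v_j^0,v_j^1$ in the same way. Then $u_j^2+v_j^2=2\pi_j$ and $(u^0_j)^2+(u^1_j)^2\le u_j^2$, and likewise for $v$. The $(j,i)$ entries of $U_1,V_1$ vanish unless $20s_i>a_j$. Hence
\begin{equation}\label{eq:rows}
(u_j^0+u_j^1)(v_j^0+v_j^1)\le2u_jv_j\le2\pi_j,\qquad (u_j^1)^2+(v_j^1)^2\le2\rho_j .
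\end{equation}
Let $Z=\Diag(\zeta)$ and $N=V_0^TZU_0$, so that $\|N\|_2\le1/5$. Put $T=T_1+T_2$, where
\[
T_1=(I-N)^{-1}(V_1^TZU_0+V_0^TZU_1),\qquad T_2=(I-N)^{-1}V_1^TZU_1 .
\]
Since $\det(I-ZK)=\det(I-V^TZU)=\det(I-N)\det(I-T)$, we may take
\[
\Theta=\det(I-N)\,e^{-\trace T},\qquad \Gamma=\det(I-T)\,e^{\trace T}.
\]
Then $\Theta$ has no zeros and $\Gamma(0)=1$.

At $\zeta=\one_S$ we have $\|N\|_2\le1/20$. The inequality $\log|1-z|\ge-\frac{20}{19}|z|$ for $|z|\le1/20$ and \eqref{eq:rows} give
\[
-\log|\Theta(\one_S)|\le\tfrac{20}{19}\bigl(\|N\|_*+\|V^TZU-N\|_*\bigr)
\le\tfrac{20}{19}\sum_{j\in S}(u_j^0+u_j^1)(v_j^0+v_j^1)\le\tfrac{40}{19}\pi(S).
\]
This proves (i).

For general $\zeta$ we have $\|(I-N)^{-1}\|_2\|Z\|_2\le5$, and \eqref{eq:rows} gives
\[
\|T_1\|_F^2\le\tfrac{25}{20}\cdot2\sum_{j\in J}\bigl((u_j^1)^2+(v_j^1)^2\bigr)\le5\rho(J),\qquad
\|T_2\|_*\le5\sum_{j\in J}u_j^1v_j^1\le5\rho(J).
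\]
The function $\chi(z)=|1-z|-1+\operatorname{Re}z$ is $2$-Lipschitz. Since $\log r\le r-1\le(r^2-1)/2$, it satisfies $\log|(1-z)e^z|\le\chi(z)\le|z|^2/2$. In a unitary basis in which $T$ is triangular, we therefore obtain
\[
\log|\Gamma|\le\sum_i\chi(T_{ii})\le\sum_i\bigl(\tfrac12|(T_1)_{ii}|^2+2|(T_2)_{ii}|\bigr)
\le\tfrac12\|T_1\|_F^2+2\|T_2\|_*\le\tfrac{25}2\rho(J).\qedhere
\]
\end{proof}

The second lemma shows that such a function $\Gamma$ cannot be too small throughout a polydisc centered at $\one$, however different the radii are.

\begin{lemma}\label{lem:circles}
Let $\nu\in\R^k_+$, and let $\Gamma$ be holomorphic near $\Omega=\{\zeta\in\C^k:\max_j|\zeta_j-1|\le e\}$. Suppose that $\Gamma(0)=1$ and $\log|\Gamma(\zeta)|\le\sum_{j:\zeta_j\ne0}\nu_j$ on $\Omega$. Then, for every $L\in\R^k_+$,
\[
\max\bigl\{\log|\Gamma(\zeta)|:\ |\zeta_j-1|\le e^{-L_j}\text{ for all }j\bigr\}\ge-\sum_j\nu_jL_j .
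\]
\end{lemma}

\begin{proof}
For $u\le\one$, let $\Psi(u)$ be the maximum of $\log|\Gamma|$ on $\{|\zeta_j-1|\le e^{u_j}\text{ for all }j\}$. It is finite because $\Gamma\not\equiv0$. It is convex by Hadamard's three-lines theorem, applied along the curves $\zeta_j=1+\eta_je^{(1-z)u_j+zu'_j}$ with $|\eta_j|\le1$ and $0\le\operatorname{Re}z\le1$.

We use induction on $k$, the case $k=0$ being trivial. Assume that $L_k=\min_jL_j$, and put $L'=(L-L_k\one)/(1+L_k)$. Then $L'\ge0$ and $L'_k=0$, so the polydisc defining $\Psi(-L')$ allows $\zeta_k=0$. The induction hypothesis for $\Gamma(\cdot,0)$ gives $\Psi(-L')\ge-\sum_j\nu_jL_j'$. Since $-L'$ is a convex combination of $-L$ and $\one$,
\[
\Psi(-L)\ge(1+L_k)\Psi(-L')-L_k\Psi(\one)\ge-\sum_j\nu_j(L_j-L_k)-L_k\sum_j\nu_j=-\sum_j\nu_jL_j.\qedhere
\]
\end{proof}

The third lemma converts these estimates into a bound on singular values.

\begin{lemma}\label{lem:key}
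Let $t>0$ and $S\subseteq\{j:w_j\ge t\}$, and suppose that $X_S$ is nonsingular. Then
\[
\Lambda_t(\sigma(X))\ge\sum_{j\in S}\Bigl((1-25\rho_j)\log\frac{w_j}t-60\pi_j\Bigr).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:circles} to the function $\Gamma$ of Lemma~\ref{lem:factor}, with the variables outside $S$ set to zero. We obtain a point $\zeta^*$, supported on $S$, such that
\begin{equation}\label{eq:star}
|\zeta_j^*-1|\le\frac t{6w_j}\quad(j\in S),\qquad
\log|\Gamma(\zeta^*)|\ge-\frac{25}2\sum_{j\in S}\rho_j\log\frac{6w_j}t .
\end{equation}
For $j\in S$ put $\omega_j=3(1-1/\zeta_j^*)$, so that $|\omega_j|\le3t/(5w_j)\le3/5$. Define $\zeta_j(z)=(1-z\omega_j)^{-1}$ for $j\in S$, and $\zeta_j(z)=0$ otherwise. Then $\zeta(0)=\one_S$, $\zeta(1/3)=\zeta^*$, and $|\zeta_j(z)|\le5/2$ for $|z|\le1$.

Let $\Delta=\Diag((w_j\omega_j)_{j\in S})$, and note that $\|\Delta\|_2\le t$. From $X=B^{-1}A^{1/2}(I-K)A^{1/2}C^{-1}$ we get
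\[
\det(X_S-z\Delta)=\Bigl(\prod_{j\in S}w_j(1-z\omega_j)\Bigr)\,\Theta(\zeta(z))\,\Gamma(\zeta(z)).
\]
Let $\mathcal M(h)$ be the mean of $\log|h(z)|$ over $|z|=1$. All factors on the right except the last are zero-free on the closed unit disc. Therefore
\begin{equation}\label{eq:mean}
\mathcal M(\det(X_S-z\Delta))=\sum_{j\in S}\log w_j+\log|\Theta(\one_S)|+\mathcal M(\Gamma\circ\zeta).
\end{equation}

We first bound the left side from above. By Jensen's formula and Theorem~\ref{thm:facts}(ii) and (iii), it equals
\begin{align*}
\log|\det X_S|+\sum_i\log_+|\lambda_i(X_S^{-1}\Delta)|
&\le\sum_i\Bigl(\log\sigma_i(X_S)+\log_+\frac t{\sigma_i(X_S)}\Bigr)\\
&\le|S|\log t+\Lambda_t(\sigma(X)).
\end{align*}

Next we bound the last term of \eqref{eq:mean} from below. The function $\log|\Gamma(\zeta(z))|-\frac{25}2\rho(S)$ is subharmonic and nonpositive on the closed unit disc. The Poisson kernel at $1/3$ is at least $1/2$, so the value of this function at $1/3$ is at most half its mean on the circle. With \eqref{eq:star}, this gives
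\[
\mathcal M(\Gamma\circ\zeta)\ge2\log|\Gamma(\zeta^*)|-\tfrac{25}2\rho(S)
\ge-\sum_{j\in S}\rho_j\Bigl(25\log\frac{w_j}t+25\log6+\frac{25}2\Bigr).
\]
Insert both bounds and Lemma~\ref{lem:factor}(i) into \eqref{eq:mean}. The claim follows because $\rho_j\le\pi_j$ and $25\log6+\frac{25}2+\frac{40}{19}<60$.
\end{proof}

\begin{proposition}\label{prop:all}
There is an admissible $d$ with $\delta(d)\prec_w150\,\sigma(E)$.
\end{proposition}

\begin{proof}
The box $0\le d\le w$ is compact, and both majorization relations are closed. By approximation, we may thus assume that all principal submatrices of $X$ are nonsingular.

\emph{Step 1: shrinking.} Put $y_j=w_j(1-60\pi_j)_+$ and $\nu_j=25\rho_j$. If $y_j>0$, then $x=60\pi_j<1$ and $\nu_j\le x/2<1/2$. Comparing power series shows that $-\log(1-x)\ge x/(1-x/2)$, so $(1-\nu_j)\log(w_j/y_j)\ge60\pi_j$. Lemma~\ref{lem:key} with $S=\{j:y_j>t\}$ now gives
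\begin{equation}\label{eq:frac}
\Lambda_t(\sigma(X))\ge\sum_j(1-\nu_j)\log_+(y_j/t)\qquad\text{for all }t>0 .
\end{equation}

\emph{Step 2: rounding.} List the indices with $y_j>0$ and $\nu_j>0$ in non-increasing order of $y_j$. Cut the list into consecutive blocks $I_1,\dots,I_M$, closing a block as soon as its $\nu$-mass exceeds $1/2$. We allow $M=0$. Every block has mass less than one. Every block before the last has mass greater than $1/2$, and hence at least two elements.

Choose distinct indices $z_1,\dots,z_M$ as follows. Let $z_1$ be the first element of $I_1$ and, if $M\ge2$, let $z_2$ be its second element. For $3\le i\le M$, let $z_i$ minimize $a_j$ over $I_{i-1}$. Then $y_{z_i}\ge y_j$ for all $j\in I_i$, so
\[
\sum_j\nu_j\log_+(y_j/t)\le\sum_{i=1}^M\log_+(y_{z_i}/t).
\]
Obtain $d$ from $y$ by setting the coordinates $z_1,\dots,z_M$ to zero. By \eqref{eq:frac}, $\Lambda_t(d)\le\Lambda_t(\sigma(X))$ for all $t>0$. Thus $d$ is admissible by \eqref{eq:wl}.

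\emph{Step 3: the residual.} Componentwise, $\delta(d)\le60Ps+a'+a''$, where $a'$ retains the entries of $a$ at $z_1,z_2$, and $a''$ those at $z_3,\dots,z_M$. Since $P$ is doubly stochastic, $60Ps\prec_w60s$. Since $\nu_j>0$ forces $a_j<20s_1$, we have $a'\prec_w40s$. Finally, for $\tau\ge0$, the choice of $z_3,\dots,z_M$ gives
\begin{align*}
\sum_j(a''_j-\tau)_+&\le2\sum_j\nu_j(a_j-\tau)_+
=50\sum_{i,j:\,20s_i>a_j}P_{ji}s_i\Bigl(1-\frac\tau{a_j}\Bigr)_+\\
&\le50\sum_i\Bigl(s_i-\frac\tau{20}\Bigr)_+\le\sum_i(50s_i-\tau)_+ .
\end{align*}
Hence $a''\prec_w50s$ by \eqref{eq:w}. Adding the three bounds yields $\delta(d)\prec_w150s$.
\end{proof}

For the spectral norm, and for the nuclear norm with equal weights, direct arguments give constants that will turn out to be optimal.

\begin{proposition}\label{prop:spec}
There is an admissible $d$ with $\|\delta(d)\|_\infty\le\|E\|_2$.
\end{proposition}

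\begin{proof}
Take $d_j=(a_j-s_1)_+/(\beta_j\gamma_j)$, so that $\|\delta(d)\|_\infty\le s_1$. For $S\subseteq\{j:a_j>s_1\}$ we have $\sigma_i(A_S-E_S)\ge\sigma_i(A_S)-s_1>0$. Therefore
\[
\prod_{j\in S}d_j\le\frac{|\det(A_S-E_S)|}{\prod_{j\in S}\beta_j\gamma_j}=|\det X_S|\le\prod_{i\le|S|}\sigma_i(X).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:nuc}
If $B=C$, there is an admissible $d$ with $\|\delta(d)\|_1\le\kappa_p\|E\|_*$, where $\kappa_p=2p/(p+1)$.
\end{proposition}

The proof chooses between two Schur complements. They are the updates that arise when a determinantal point process is conditioned on the absence or presence of a point \cite{KT}.

\begin{proof}
Let $H$ be the positive part of $(E+E^T)/2$, and put $W=B^{-1}(A-H)B^{-1}$. Then $\trace H\le\|E\|_*$ and $W\preceq(X+X^T)/2$. Theorem~\ref{thm:facts}(iv) gives $\lambda(W)_+\le\sigma(X)$. It suffices to prove that, for every $H\succeq0$ and the corresponding $W$, there is $d$ with
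\[
0\le d\le w,\qquad d\wl\lambda(W)_+,\qquad\|\delta(d)\|_1\le\kappa_p\trace H .
\]
We use induction on $p$. For $p=1$, take $d=W_+$. For $p\ge2$, put $\kappa=\kappa_{p-1}\in[1,2)$, arrange that $w_1=\max_jw_j$, and write
\[
H=\begin{pmatrix}h&f^T\\ f&H_0\end{pmatrix},\qquad\tau=\trace H_0 .
\]
We describe two choices of $d_1$ and of a matrix $H'\succeq0$ of order $p-1$. In each case, $W'$ is formed from $H'$ on the indices $2,\dots,p$, and $d_2,\dots,d_p$ come from the induction hypothesis. We must check that $(d_1,\lambda(W')_+)\wl\lambda(W)_+$.

(a) If $h<a_1$, take $d_1=W_{11}>0$ and $H'=H_0+ff^T/(a_1-h)$. Then $W'$ is the Schur complement of $W_{11}$ in $W$. It is dominated by the trailing block of $W$, so $\lambda_i(W')\le\lambda_i(W)$. Suppose that $k=0$ or $\lambda_k(W')>0$. Compress $W$ to the span of the first coordinate vector and the leading $k$ eigenvectors of $W'$. The compression is positive definite with determinant $d_1\prod_{i\le k}\lambda_i(W')$. By interlacing, this is at most $\prod_{i\le k+1}\lambda_i(W)$. The required relation follows.

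(b) If $h>0$, take $d_1=0$ and $H'=H_0-ff^T/h$. Extend $u\in\R^{p-1}$ linearly to $\tilde u=(u_1,u)$ so that the first entry of $HB^{-1}\tilde u$ vanishes. Then $\tilde u^TW\tilde u=w_1u_1^2+u^TW'u$. Since $\lambda_i(W')\le w_1$, the Courant--Fischer theorem gives $\lambda_i(W')\le\lambda_i(W)$, as required.

If $h=0$, then $f=0$ and choice (a) gives $\|\delta(d)\|_1\le\kappa\trace H$. If $h\ge a_1$, choice (b) gives the same bound. Otherwise, put $x=a_1-h>0$ and $g=f^Tf/h\le\tau$. The better choice gives
\[
\|\delta(d)\|_1\le h+\kappa\tau+y,\qquad y=\min\{\kappa gh/x,\ x-\kappa g\}.
\]
If $y\le0$, we are done. If $y>0$, then $y(y+\kappa g)\le yx\le\kappa gh$. Hence $h>y$ and $y^2\le\kappa\tau(h-y)$. The arithmetic--geometric mean inequality yields
\[
(1-\kappa/2)\,y\le\frac\kappa4(h-y)+(1-\kappa/2)^2\tau ,
\]
which rearranges to $(1-\kappa/4)(h+\kappa\tau+y)\le h+\tau=\trace H$. Since $(1-\kappa_{p-1}/4)^{-1}=\kappa_p$, the induction is complete.
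\end{proof}

\subsection{Weighted Regularized Spectral Approximation}

We return to problem~\eqref{prob}. Let $B=U_B\Sigma_BV_B^T$ and $C=U_C\Sigma_CV_C^T$ be thin SVDs. Put $P_B=U_BU_B^T$, $P_C=V_CV_C^T$ and $p=\min\{\rank B,\rank C\}\ge1$.

\begin{assumption}\label{ass}
The data satisfy the following conditions.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item (Compatibility) $(I-P_B)AP_C=0$ and $P_BA(I-P_C)=0$.
\item (SD) The thin SVDs can be chosen, with the singular values in any order, so that the possibly rectangular matrix $\widetilde A=U_B^TAV_C$ is diagonal.
\end{enumerate}
\end{assumption}

We call the data \emph{ordered} if (ii) holds with the diagonals of $\Sigma_B$ and $\Sigma_C$ both non-increasing. This is the convention of \cite{DLZ}, although the proof of exactness there does not use the order. Our upper bounds hold for any order. For each lower bound we state whether ordered data suffice.

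Fix SVDs as in (ii), and let
\[
\mathcal D=\{V_B\Diag(x)U_C^T:x\in\R^p\},
\]
where $\Diag(x)$ has the shape of $\widetilde A$. The restriction of \eqref{prob} to $\mathcal D$ is the vector problem of \cite[Theorem~3.8]{DLZ}. We denote its optimal value by $v_{\mathcal D}$ and that of \eqref{prob} by $v$.

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{ass} holds. For every $X$ there is $\widehat X\in\mathcal D$ such that $F(\widehat X)\le F(X)$ for every log-monotone $F$, and
\begin{equation}\label{eq:kappa}
\|A-B\widehat XC\|_{\rm UI}\le\kappa\,\|A-BXC\|_{\rm UI}.
\end{equation}
One may take
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\kappa=150$, with the same $\widehat X$ for all unitarily invariant norms;
\item $\kappa=1$ for the spectral norm;
\item $\kappa=2p/(p+1)$ for the nuclear norm, provided that $\Sigma_B=\Sigma_C$.
\end{enumerate}
\end{theorem}

\begin{proof}
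Let $Y=V_B^TXU_C$. By compatibility, $A-BXC$ is orthogonally equivalent to
\[
(\widetilde A-\Sigma_BY\Sigma_C)\oplus A_0,
\]
where $A_0$ does not depend on $X$. Let $S=\{j\le p:\widetilde A_{jj}\ne0\}$, and restrict $\widetilde A,\Sigma_B,Y,\Sigma_C$ to the rows and columns in $S$. This increases no singular value of $Y$ or of the first residual block. Changing the signs of the same rows of $\widetilde A_S$ and $Y_S$ makes the diagonal of $\widetilde A_S$ positive.

Apply Proposition~\ref{prop:all}, \ref{prop:spec} or~\ref{prop:nuc} to these data to obtain $d$. Define $\widehat X\in\mathcal D$ by $x_j=\operatorname{sign}(\widetilde A_{jj})d_j$ for $j\in S$ and $x_j=0$ otherwise. Then $\sigma(\widehat X)\wl\sigma(X)$, which proves the assertion on $F$. Up to zeros, the singular values of $A-B\widehat XC$ are the entries of $\delta(d)$ and $\sigma(A_0)$. Cases (ii) and (iii) follow directly. In case (i), concatenation gives $\sigma(A-B\widehat XC)\prec_w150\,\sigma(A-BXC)$, and Theorem~\ref{thm:facts}(i) applies.
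\end{proof}

Suppose in addition that $F$ and $G$ are log-monotone. Then $\widehat X$ is feasible whenever $X$ is. For the spectral norm it follows that $v_{\mathcal D}=v$, and that \eqref{prob} has a minimizer if and only if the vector problem has one. For any unitarily invariant norm, if $F\ge0$ and $\ell(t)=t^r$ with $r>0$, then $v\le v_{\mathcal D}\le\kappa^rv$.

\subsection{Lower Bounds}

All our lower bounds concern the special case
\begin{equation}\label{prob:con}
\min_{X\in\R^{p\times p}}\|A-BXC\|_{\rm UI}\quad\st\quad G(X)\le c,
\end{equation}
with $A$ diagonal and $B,C$ positive diagonal. Assumption~\ref{ass} then holds, and $\mathcal D$ is the set of diagonal matrices. If $C=I$ or $C=B$, a permutation of coordinates shows that the data are ordered. We normalize the norm so that $\Diag(1,0,\dots,0)$ has norm one.

A different choice of SVDs does not avoid these bounds. Both optimal values are continuous in $A$, so $A$ may be perturbed to be nonsingular. The triples $(|a_j|,\beta_j,\gamma_j)$, which determine $v_{\mathcal D}$, are then fixed by the joint eigenvalues of $AA^T$, $BB^T$ and $AC^TCA^T$.

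We first show that log-monotonicity is necessary.

\begin{theorem}\label{thm:barrier}
Let $G=g\circ\sigma$ be a lower semicontinuous, non-decreasing spectral function on $\R^{p\times p}$ that is not log-monotone.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For every unitarily invariant norm and every $\kappa<\infty$, there is an instance of \eqref{prob:con} with $C=B^{-1}$ and $v_{\mathcal D}>\kappa v$.
\item For the spectral norm, there is an instance with $C=I$, hence ordered, and $v_{\mathcal D}>v$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $x\wl y$ with $g(x)>g(y)$, and put $c=g(y)$. Decrease the smallest entry of $y$ until $\prod_jy_j=\prod_jx_j$. This preserves $x\wl y$ and does not increase $g(y)$. After reordering $x$, Theorem~\ref{thm:facts}(iii) gives a feasible matrix $X=\Diag(x)+N$ with $N$ strictly upper triangular. By lower semicontinuity, there is $\eta>0$ such that
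\begin{equation}\label{eq:eta}
g(d)>c\quad\text{whenever }\|d-x\|_\infty\le\eta .
\end{equation}
Let $D_R=\Diag(R,R^2,\dots,R^p)$, so that $D_RND_R^{-1}\to0$ as $R\to\infty$.

For (i), take $A=\Diag(x)$, $B=D_R$ and $C=D_R^{-1}$. The residual of $X$ is $-D_RND_R^{-1}$, so $v\to0$. The residual of $\Diag(d)$ is $\Diag(x-d)$, so $v_{\mathcal D}\ge\eta$ by \eqref{eq:eta}.

For (ii), put $T=D_R(\eta I+N)$. Since $D_R^{-1/2}TD_R^{-1/2}\to\eta I$, we can fix $R$ such that $T+T^T$ is positive definite. Then $\|I-tT\|_2<1$ for some $t>0$. Take
\[
B=tD_R,\qquad C=I,\qquad A=I+B\Diag(x-\eta\one).
\]
The residual of $X$ is $I-tT$, so $v<1$. If $\|A-B\Diag(d)\|_2\le1$, then $d\ge x-\eta\one$. By \eqref{eq:eta}, $g(d)\ge g((x-\eta\one)_+)>c$. Hence $v_{\mathcal D}\ge1$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:barrier} give a dichotomy for lower semicontinuous, non-decreasing spectral constraints. Over all instances of \eqref{prob:con}, the worst-case factor is at most $150$ if $G$ is log-monotone, and infinite otherwise.

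The data in Theorem~\ref{thm:barrier}(i) are not ordered. For the usual bounded penalties, ordered data suffice. Let $p=2$ and $G(X)=\psi(\sigma_1(X))+\psi(\sigma_2(X))$, where $\psi$ is strictly increasing on $[0,\theta]$ and constant on $[\theta,\infty)$. SCAD, MCP and the capped $\ell_1$ penalty have this form. For $\eta>0$, take
\[
X=\begin{pmatrix}2\theta&\eta\\0&\theta/2\end{pmatrix},\quad
A=\Diag(2\theta,R\theta/2),\quad B=\Diag(1,R),\quad C=I,\quad c=G(X).
\]
Then $v\le\eta$, $\sigma_1(X)>2\theta$ and $\sigma_2(X)<\theta/2$. A feasible $\Diag(d)$ must have $|d_1|<\theta$ or $|d_2|\le\sigma_2(X)$. Thus $v_{\mathcal D}\ge\theta$ for large $R$, and the factor is unbounded as $\eta\to0$.

We next show that exactness singles out the spectral norm. Each of the two constraints below admits an exact reformulation on its own, by \cite[Theorem~3]{YS} and \cite[Theorem~3.8]{DLZ}. Together they form one log-monotone constraint, with $G(X)=\|X\|_2$ if the rank bound holds and $G(X)=\infty$ otherwise.

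\begin{theorem}\label{thm:only}
Let $\|\cdot\|_{\rm UI}$ be a normalized unitarily invariant norm on $\R^{p\times p}$ other than the spectral norm. Let $k$ be the least integer with $\alpha:=\|I_k\oplus0\|_{\rm UI}>1$. There are instances with $B=C$ and the constraints
\[
\rank(X)\le k-1,\qquad\|X\|_2\le c,
\]
along which $\liminf v_{\mathcal D}/v\ge\alpha^2/(2\alpha-1)>1$.
\end{theorem}

\begin{proof}
A matrix $Y$ of rank at most $j$ satisfies $\|Y\|_2\le\|Y\|_{\rm UI}\le\|I_j\oplus0\|_{\rm UI}\|Y\|_2$. Hence $k$ exists, $k\ge2$, and the two norms agree on matrices of rank less than $k$. Put $t=\alpha-1$ and, for large $R$,
\begin{gather*}
A=\alpha I_{k-1}\oplus(1)\oplus0,\qquad B=C=\sqrt t\,I_{k-1}\oplus RI_{p-k+1},\\
X=I_{k-2}\oplus xx^T\oplus0,\qquad x=\bigl(1,\,1/(R\sqrt\alpha)\bigr)^T,\qquad c=1+1/(\alpha R^2).
\end{gather*}
Then $X$ is feasible, and
\[
A-BXC=I_{k-2}\oplus\begin{pmatrix}1&-\sqrt{t/\alpha}\\-\sqrt{t/\alpha}&t/\alpha\end{pmatrix}\oplus0 .
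\]
This matrix has rank $k-1$ and spectral norm $2-1/\alpha$. Thus $v\le2-1/\alpha$.

A feasible $\Diag(d)$ has $d_j=0$ for some $j\le k$. If $j<k$, its residual has an entry equal to $\alpha$. If $j=k$, the first $k$ diagonal entries of its residual are all at least $\alpha-tc=1-t/(\alpha R^2)$. In both cases the residual has norm at least $\alpha-t/R^2$. Letting $R\to\infty$ proves the claim.
\end{proof}

For the Frobenius norm, this lower bound is $2/(2\sqrt2-1)>1.09$. For the nuclear norm it is $4/3$, which equals $\kappa_2$. Our last example attains $\kappa_p$ in the limit, in every dimension.

\begin{theorem}\label{thm:sharp}
For the nuclear norm and every $p\ge1$, there are instances of \eqref{prob:con} with $B=C$ and continuous log-monotone $G$ along which $v_{\mathcal D}/v\to2p/(p+1)$. Thus Theorem~\ref{thm:upper}(iii) is sharp, and the constant in Theorem~\ref{thm:upper}(i) cannot be lowered below $2$, even for ordered data.
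\end{theorem}

\begin{proof}
Let $a_j=p-j+1$, $u_j=\sqrt{a_j/p}$ and $\beta_j=R^j$. Put
\[
A=\Diag(a),\qquad B=C=\Diag(\beta),\qquad X_R=B^{-1}(A-uu^T)B^{-1}.
\]
Take $c=0$ and
\[
G(X)=\max_{1\le k\le p}\Bigl(\prod_{i\le k}\sigma_i(X)-\prod_{i\le k}\sigma_i(X_R)\Bigr).
\]
The matrix $X_R$ is feasible, so $v\le\|uu^T\|_*=(p+1)/2$.

The leading $k\times k$ minor of $A-uu^T$ is $a_1\cdots a_k(1-k/p)$. After multiplication by $(\beta_1\cdots\beta_k)^2$, the leading $k\times k$ minor of $X_R$ equals this number, and all its other $k\times k$ minors tend to zero as $R\to\infty$. Theorem~\ref{thm:facts}(ii) gives
\[
\prod_{i\le k}\frac{\beta_i^2\sigma_i(X_R)}{a_i}=1-\frac kp+o(1).
\]
Let $\Diag(d)$ be feasible. Put $\xi_j=\beta_j^2|d_j|/a_j$ and $q_k=\xi_1\cdots\xi_k$, with $q_0=1$. Feasibility gives $q_{j-1}\le a_j/p+o(1)$, uniformly in $d$. It also gives $q_p=0$, because $X_R$ is singular. Since $a_j\ge1$, telescoping yields
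\[
1=\sum_{j=1}^pq_{j-1}(1-\xi_j)\le\Bigl(\frac1p+o(1)\Bigr)\sum_{j=1}^pa_j|1-\xi_j|
\le\Bigl(\frac1p+o(1)\Bigr)\|A-B\Diag(d)C\|_* .
\]
Hence $v_{\mathcal D}\ge p-o(1)$. Theorem~\ref{thm:upper}(iii) supplies the matching upper bound on the ratio.
\end{proof}

\section{Conclusion}

Under compatibility and simultaneous diagonalization, the vector reformulation of \cite{DLZ} extends to all log-monotone regularizers and constraints at the cost of an absolute constant in the residual. Among lower semicontinuous, non-decreasing spectral constraints, this class is maximal when the singular values of the weights may be paired in any order. Up to scaling, only the spectral norm gives an exact reformulation for the whole class.

Two questions remain open. The best absolute constant lies between $2$ and $150$, and we have not determined it. For ordered data, we have shown that the usual bounded penalties admit no finite factor, but we have not characterized all constraints that do admit one.

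\begin{thebibliography}{99}
\bibitem{DLZ} S. Deng, X. Li and Y. Zhang, Exact low-dimensional reformulations for regularized spectral approximation, arXiv:2608.27052, 2026.
\bibitem{EY} C. Eckart and G. Young, The approximation of one matrix by another of lower rank, \emph{Psychometrika} 1 (1936), 211--218.
\bibitem{FT} S. Friedland and A. Torokhti, Generalized rank-constrained matrix approximations, \emph{SIAM J. Matrix Anal. Appl.} 29 (2007), 656--659.
\bibitem{GK} I. C. Gohberg and M. G. Krein, \emph{Introduction to the Theory of Linear Nonselfadjoint Operators}, American Mathematical Society, 1969.
\bibitem{Horn} A. Horn, On the eigenvalues of a matrix with prescribed singular values, \emph{Proc. Amer. Math. Soc.} 5 (1954), 4--7.
\bibitem{HJ} R. A. Horn and C. R. Johnson, \emph{Topics in Matrix Analysis}, Cambridge University Press, 1991.
\bibitem{KT} A. Kulesza and B. Taskar, Determinantal point processes for machine learning, \emph{Found. Trends Mach. Learn.} 5 (2012), 123--286.
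\bibitem{LL} Z. Li and L.-H. Lim, Generalized matrix nearness problems, \emph{SIAM J. Matrix Anal. Appl.} 44 (2023), 1709--1730.
\bibitem{MOA} A. W. Marshall, I. Olkin and B. C. Arnold, \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed., Springer, 2011.
\bibitem{Mirsky} L. Mirsky, Symmetric gauge functions and unitarily invariant norms, \emph{Quart. J. Math.} 11 (1960), 50--59.
\bibitem{NP} V. Noferini and F. Poloni, Matrix nearness problems revisited, arXiv:2610.40313, 2026.
\bibitem{ST} D. B. Shmoys and \'E. Tardos, An approximation algorithm for the generalized assignment problem, \emph{Math. Program.} 62 (1993), 461--474.
\bibitem{Sondermann} D. Sondermann, Best approximate solutions to matrix equations under rank restrictions, \emph{Statistische Hefte} 27 (1986), 57--66.
\bibitem{Wang} R. T. Wang, Matrix nearness problems via Lie algebra, arXiv:2611.28046, 2026.
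\bibitem{WLL} R. T. Wang, C.-K. Li and L.-H. Lim, Generalized matrix nearness problems II, arXiv:2605.30181, 2026.
\bibitem{YS} Y.-L. Yu and D. Schuurmans, Rank/norm regularization with closed-form solutions: application to subspace clustering, \emph{Proc. UAI}, 2011; arXiv:1202.3772.
\end{thebibliography}

\end{document}
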